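\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{\mathcal T}

\title{Asymptotically Optimal Error for Pre-Query Retention\\ with Bit and Word Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A writer stores a fixed number of bits about a record of $M$ words, each $w$ bits wide. A reader later answers an arbitrary Boolean query from these bits and $R$ word reads, where $1\le R<M$. Singh and Singh located the minimum stored length for exact answers within two bits when $R\le M/2$, and gave an entropy converse for answers with error. We determine the asymptotic trade-off between storage and error for a uniform record, with shared randomness allowed. An explicit large-deviation formula bounds the best advantage over guessing. The bound is attained up to a factor $1-o(1)$ as the stored length grows, uniformly in $w$, $M$ and $R$. It shows that the entropy converse is not tight for wide words. When $\log M=o(2^w)$, raw-word caching stops being optimal at error $3/16+o(1)$, whereas the earlier optimality condition ends near $0.11$. For exact answers, we reduce the gap to one bit at every read budget. We also locate, within an absolute constant factor, the number of unread words at which each further bit can be saved.
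\end{abstract}

\section{Introduction}
A memory is often written before anyone knows what will be asked of it. If the original record stays in an archive, a later reader can supplement the memory with a few reads. The simplest design stores every word except the $R$ words that the reader will fetch. This raw-word cache answers every query. The question is how much less a writer can store, and at what cost in error.

\citet{singh2026} formalized this question for arbitrary Boolean queries. Their word-read theorem leaves a gap of at most two bits when the reader may fetch at most half of the archive. It proves that raw caching is optimal when $\log_2M\le2^w-1$. They also prove an entropy converse for average error. Their encoders are exact, so their upper bounds do not improve when errors are allowed. The distance between the two sides grows as the error approaches one half.

We obtain bounds that meet asymptotically at every error level. A reader adapts to the query in two ways: it chooses addresses, and it chooses an output for each sequence of responses. The entropy converse prices both choices at the rate of an ideal lossy code. Address choices can reach that rate. Output choices cannot, because each output is only a majority vote among the records that remain possible. The two effects combine into one formula.

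The paper makes three contributions.
\begin{itemize}
\item We bound the optimal advantage by an explicit function, for a uniform record and shared randomness. The bound is attained up to a factor that tends to one with the retained length, uniformly in all other parameters. Once the resulting lower bound on retention exceeds an absolute constant, it is within one bit of the optimum at every error below $1/2$ (Theorem~\ref{thm:main}).
\item We find the asymptotic boundary of the region where raw caching is optimal under positive error. For wide words it lies at error $3/16$ (Corollary~\ref{cor:cache}). For bit reads with $M-R\to\infty$ and fixed error $\epsilon$, we replace the earlier $O_\epsilon(1)$ term by an $o(1)$ term inside a rounding (Corollary~\ref{cor:limits}).
\item For exact answers, we prove a one-bit gap for all parameters. We determine the optimum whenever $M-R$ avoids a doubly exponentially spaced sequence of intervals of bounded ratio (Theorem~\ref{thm:exact}).
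\end{itemize}
The model, the offset encoder and the use of a random query in the converse are due to \citet{singh2026}.

\section{Related work}
\paragraph{Retention beside an archive.}
The closest work is \citet{singh2026}. We sharpen the retention bounds in its Theorems 3--5 and Proposition 6, and we know of no intervening improvement. Side information kept next to unchanged data also appears in systematic data structures \citep{gal2003}, published bits \citep{patrascu2010} and help bits \citep{nisan1999}.

\paragraph{Decision-tree capacity.}
\citet{yildiz2012,yildiz2015} found the largest set shattered by one binary test and combined such sets through selector variables. \citet{leboeuf2022} bound the capacity of trees on real and categorical features. In a selector construction, only the last address depends on the labeling. Our constructions let earlier addresses carry labels too.

\paragraph{Lossy coding and random access codes.}
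Random covering arguments are standard in rate--distortion theory \citep{berger1971}. \citet{ambainis2002} use covering codes to build random access codes near the entropy bound. \citet{ambainis2009} prove that majority is the optimal one-bit classical code with shared randomness. Majorities over random blocks give a known protocol for the index problem; see, for example, \citet[Appendix A]{sundaresan2024}. \citet{makhdoumi2013} study lossy coding with local decoders. In our setting, the compressed object is the truth table of the query on a memory cell, and the codewords are decision trees.

\paragraph{Probabilistic tools.}
We use Cram\'er's theorem and the method of types \citep{dembo1998}, and the comparison inequality of \citet{slepian1962}. Lindeberg replacement for a smoothed maximum follows \citet{chatterjee2005}.

\subsection{Retained-state contribution}
Table~\ref{tab:novelty} lists what each result borrows and what it adds.

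\begin{table}[ht]
\centering\small
\begin{tabular}{p{.15\linewidth}p{.34\linewidth}p{.41\linewidth}}\toprule
Result & Earlier ingredient & Added here\\\midrule
Theorem~\ref{thm:exact} & Stumps, selectors, offset encoding and tree counting & A one-bit gap at every budget, and savings thresholds up to a constant factor.\\
Theorem~\ref{thm:main}(1) & Random queries and majority codes & A converse that treats addresses and outputs separately, with odd leaf sizes as the extremal case.\\
Theorem~\ref{thm:main}(2) & Random covering and Gaussian comparison & Schemes that match the converse asymptotically for every query, uniformly in the parameters.\\\bottomrule
\end{tabular}
\caption{Sources of the ingredients and the new conclusions.}
\label{tab:novelty}
\end{table}

\section{Model and resource conventions}\label{sec:model}
Let $\Sigma=\bits^w$ and $Q=2^w$. A record is an element $x\in\Sigma^M$, and $w=1$ gives bit retrieval. The writer maps $x$ to a state of $B$ bits. The records sharing a state form a cell. A query is any function $f:\Sigma^M\to\{\pm1\}$, revealed after writing. The reader sees $f$ and the state, reads at most $R$ words of $x$ adaptively, and outputs a sign $\widehat f(x)$. Computation is free. Both parties may use shared and private randomness independent of $x$ and $f$.

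Throughout, $1\le R<M$, and $m=M-R$ is the number of unread words. The raw cache retains $wm$ bits. We write
\begin{equation}
 B=wm-j,\qquad \kappa=2^j,
\end{equation}
so $j$ is the saving over raw caching.

For a uniform record $X$, the optimal advantage is
\[
 \rho^*(B)=\max_{\text{schemes}}\ \min_f\ \E\bigl[f(X)\widehat f(X)\bigr].
\]
The maximum exists because every scheme is a mixture of finitely many deterministic ones. Advantage $1-2\epsilon$ means error probability $\epsilon$. Let $B_\epsilon$ be the least $B$ with $\rho^*(B)\ge1-2\epsilon$. This is the quantity $B^{(w)}_\epsilon(M,R)$ of \citet{singh2026}. The randomness of a zero-error scheme can be fixed, so $B_0$ is their exact optimum $B^{(w)}_{\mathrm{all}}(M,R)$.

Two parameters describe the archive interface:
\begin{equation}
 \sigma=\sum_{h=1}^RQ^{-h},\qquad \lambda=\sum_{h=1}^RQ^{-h}\ln(m+h).
\end{equation}
Under the weights $Q^{-h}/\sigma$, the mean of $h$ is at most $Q/(Q-1)\le2$. With Jensen's inequality this gives
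\begin{equation}\label{eq:lambda}
 \sigma\ln(m+1)\le\lambda\le\sigma\ln(m+2),\qquad \frac1Q\le\sigma<\frac1{Q-1}.
\end{equation}

For a fixed state, query and random tape, the reader is a decision tree. We may take it to be complete, of depth $R$, with no repeated address on a path. Let $\T$ be the set of these trees. A \emph{skeleton} is such a tree without its leaf outputs. There are $Q^{R-h}$ nodes at depth $R-h$, each with $m+h$ possible addresses. Hence there are exactly $\exp(\lambda Q^R)$ skeletons, and
\begin{equation}\label{eq:count}
 \ln|\T|=Q^R(\lambda+\ln2).
\end{equation}
Thus $\lambda$ is the address information per leaf. The parameter $\kappa=Q^M/(2^BQ^R)$ is the average number of records per state and leaf. We write $H$ for entropy in nats, $H(\epsilon)$ for binary entropy, and $h_2(\epsilon)=H(\epsilon)/\ln2$.

\section{Exact retention}\label{sec:exact}
We first treat readers that never err.

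\begin{theorem}[One-bit gap and savings thresholds]\label{thm:exact}
Let $w\ge1$ and $1\le R<M$. Put $J=\lfloor\log_2(1+\sigma\log_2(m+2))\rfloor$. Then
\begin{equation}\label{eq:onebit}
 wm-J\le B_0\le wm-J+1.
\end{equation}
For an integer $j\ge1$, put $\mu_j=2^{(2^j-1)/\sigma}$. Then
\begin{equation}\label{eq:threshold}
 m<\mu_j-2\ \Longrightarrow\ B_0>wm-j,\qquad
 m\ge16\mu_j\ \Longrightarrow\ B_0\le wm-j.
\end{equation}
In particular, $B_0=wm-J$ if $m$ lies in none of the intervals $[\mu_j-2,16\mu_j)$.
\end{theorem}

The intervals are sparse, since $\mu_{j+1}\ge\mu_j^2$. For eight-bit words, \citet{singh2026} prove that raw caching is optimal for $M\le2^{255}$, and their encoder first beats it at $m=2^{508}-1$. Theorem~\ref{thm:exact} beats it from $m=2^{260}$.

Equation~\eqref{eq:onebit} follows from the count~\eqref{eq:count} and the earlier encoder. The upper threshold needs a new cell, which inserts a shattered set at each node in the last several levels of the tree. Appendix~\ref{app:exact} gives the proof.

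\subsection{An offset encoder}
The next lemma adapts the anchor-and-offset encoder of \citet{singh2026}. It turns one good list of points into a writer on all records.

\begin{lemma}\label{lem:offset}
Let $1\le r\le R$, $j\ge1$ and $p+\lceil j/w\rceil\le m$. Let $\Phi:\bits^{wr+j}\to\Sigma^p$. Suppose that for each $y:\bits^{wr+j}\to\{\pm1\}$, some tree $T$ of depth at most $r$ satisfies $T(\Phi(z))=y(z)$ on at least a fraction $1-\epsilon$ of all $z$. Then a deterministic scheme retains $wm-j$ bits and has error at most $\epsilon$ on every query.
\end{lemma}

\begin{proof}
Choose disjointly $R-r$ selector words, $wr+j$ anchor bits and $p$ feature words. They fit in $R+\lceil j/w\rceil+p\le M$ words. Let $z$ be the value of the anchors. The writer stores the bitwise XOR of the feature words with $\Phi(z)$, and all bits outside the three chosen parts. This takes $wm-j$ bits.

The reader fetches the selectors. Given these and the state, $z$ is uniform and determines the record. The query therefore induces a labeling $y(z)$. Reading a feature word and removing its stored offset reveals the corresponding word of $\Phi(z)$. The reader can thus run the tree for $y$ with its remaining $r$ reads.
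\end{proof}

\section{Average-error guarantees}\label{sec:error}
For a real random variable $Z$ with all exponential moments finite, and for $\alpha\ge0$, define
\[
 \Lambda_Z(\theta)=\ln\E e^{\theta Z},\qquad
 A_Z(\alpha)=\inf_{\theta>0}\frac{\alpha+\Lambda_Z(\theta)}{\theta}.
\]
Let $U_k$ be a sum of $k$ independent fair signs. For even $\kappa\ge2$, let $Z_\kappa=|U_{\kappa-1}|+|U'_{\kappa+1}|$, where the two sums are independent. Set
\begin{equation}\label{eq:rho}
 \rho(\kappa,\lambda)=\frac{A_{Z_\kappa}(2\lambda)}{2\kappa},\qquad \rho(1,\lambda)=1.
\end{equation}
Our main result identifies this function as the asymptotic optimum.

\begin{theorem}[Optimal advantage]\label{thm:main}
Let $w\ge1$, $1\le R<M$ and $0\le B\le wm$, and put $\kappa=2^{wm-B}$.
\begin{enumerate}
\item For all these parameters, $\rho^*(B)\le\rho(\kappa,\lambda)$.
\item For each $\eta\in(0,1)$ there is a constant $b_\eta$, depending only on $\eta$, such that $B\ge b_\eta$ implies
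\begin{equation}\label{eq:main}
 \rho^*(B)\ge\max\bigl\{(1-\eta)\rho(\kappa,\lambda),\ \rho(2\kappa,\lambda)\bigr\}.
\end{equation}
\item For $0\le\epsilon<1/2$, let $L_\epsilon$ be the least integer $L\in[0,wm]$ with $\rho(2^{wm-L},\lambda)\ge1-2\epsilon$. Then $B_\epsilon\ge L_\epsilon$. If $L_\epsilon\ge b_\eta$, then $B_\epsilon\le L_\epsilon+1$, and $L_\epsilon$ bits suffice for error $\epsilon+\eta(1/2-\epsilon)$.
\end{enumerate}
\end{theorem}

The approximation is multiplicative, so it also covers advantages that tend to zero. Some lower bound on $B$ is necessary in part 2. With $B=0$, the parity of all bits forces advantage zero.

In our notation, the converse of \citet[Proposition 6]{singh2026} reads
\begin{equation}\label{eq:old}
 \kappa(1-h_2(\epsilon))\le1+\sigma\log_2M.
\end{equation}
Part 1 implies this inequality. The gain comes from treating the leaves exactly. Under a random query, a leaf holding $k$ records contributes at best a copy of $|U_k|$. We bound the logarithmic moment generating function of this variable by a concave function of $k$ that is exact at odd $k$. The extremal case then uses leaves of sizes $\kappa-1$ and $\kappa+1$ equally often. Appendix~\ref{app:converse} proves the converse.

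Four schemes attain the bound in different ranges. They use random odd blocks, a fixed family of odd-block partitions, a covering code at each node, and a random hash of the whole record. Appendix~\ref{app:achieve} proves that, together with Theorem~\ref{thm:exact}, they cover all parameters. We describe the simplest one here.

\subsection{An odd-block encoder}\label{sec:odd}
Let $j,B\ge1$. Shared randomness selects a uniform partition of $\Sigma^m$ into $2^{B-1}$ blocks of size $\kappa-1$ and $2^{B-1}$ blocks of size $\kappa+1$. The writer stores the name of the block containing the last $m$ words. The reader fetches the first $R$ words and outputs the majority of $f$ over the remaining candidates.

For $j=1$, the blocks are singletons and triples. Put $s=2^{wm}$ and fix the first $R$ words. Two distinct random points have different query values with probability at most $s/(2(s-1))$. A triple with mixed values contains exactly two disagreeing pairs, so a triple is mixed with probability at most $3s/(4(s-1))$. There are $s/4$ triples, and each mixed triple causes one wrong answer. The error is therefore at most
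\begin{equation}\label{eq:316}
 \tfrac3{16}\,(1-2^{-wm})^{-1}.
\end{equation}
Random blocks of size two would give error about $1/4$ on balanced queries.

\section{Consequences for bit and word retrieval}\label{sec:cor}
The case $\kappa=2$ decides whether any writer beats raw caching. For $0\le\epsilon\le3/16$, let
\[
 d(\epsilon)=4\epsilon\ln\frac{4\epsilon}{3/4}+(1-4\epsilon)\ln\frac{1-4\epsilon}{1/4},
\]
with $0\ln0=0$.

\begin{corollary}[Boundary of the caching regime]\label{cor:cache}
Let $w\ge1$ and $1\le R<M$.
\begin{enumerate}
\item If $0\le\epsilon<3/16$ and $2\lambda<d(\epsilon)$, then $B_\epsilon=wm$. This holds in particular when $0\le\epsilon<3/16-\sqrt\lambda/4$.
\item Fix $0<\epsilon\le3/16$ and $\delta>0$. If $2\lambda\ge d(\epsilon)+\delta$, and $wm$ is large enough in terms of $\epsilon$ and $\delta$, then $B_\epsilon<wm$.
\item If $wm\ge2$ and $\epsilon\ge\frac3{16}(1-2^{-wm})^{-1}$, then $B_\epsilon<wm$.
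\end{enumerate}
\end{corollary}

Parts 1 and 3 involve no unspecified constants. Take $32$-bit words, $M\le2^{32}$ and any $1\le R<M$. Raw caching is then optimal for $\epsilon\le0.18748$ and suboptimal for $\epsilon\ge0.18751$. The earlier optimality condition requires $h_2(\epsilon)<1/2$, and hence $\epsilon<0.1101$.

The formula also simplifies at both ends of the range of $\lambda$. For even $\kappa\ge2$,
\begin{equation}\label{eq:zero}
 \rho(\kappa,0)=\Bigl(1+\frac1{2\kappa}\Bigr)\binom{\kappa}{\kappa/2}2^{-\kappa}.
\end{equation}
Put $\epsilon_j=(1-\rho(2^j,0))/2$ for $j\ge0$.

\begin{corollary}[Wide and narrow words]\label{cor:limits}
Fix $0\le\epsilon<1/2$.
\begin{enumerate}
\item If $\epsilon_j<\epsilon<\epsilon_{j+1}$ and $\lambda$ is small enough in terms of $\epsilon$, then $B_\epsilon=wm-j$.
\item As $\lambda\to\infty$,
\[
 B_\epsilon=wm-\Bigl\lfloor\log_2\frac{\lambda}{\ln2-H(\epsilon)}+o(1)\Bigr\rfloor.
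\]
In particular, for bit reads and $M-R\to\infty$, uniformly in $R\ge1$,
\[
 B_\epsilon=M-\Bigl\lfloor\log_2\frac{(2^R-1)\log_2(M-R)}{1-h_2(\epsilon)}+o(1)\Bigr\rfloor.
\]
\end{enumerate}
\end{corollary}

Table~\ref{tab:wide} compares the wide-word thresholds with the entropy converse. Appendix~\ref{app:cor} proves both corollaries.

\begin{table}[ht]
\centering\small
\begin{tabular}{ccl}\toprule
Bits saved, $j$ & Lower bound from~\eqref{eq:old} & Optimal error $\epsilon_j$\\\midrule
1 & 0.1100 & $3/16=0.1875$\\
2 & 0.2145 & $37/128\approx0.2891$\\
3 & 0.2949 & $1453/4096\approx0.3547$\\\bottomrule
\end{tabular}
\caption{Limiting error needed to save $j$ bits when $\log M=o(2^w)$.}
\label{tab:wide}
\end{table}

\section{Limitations}
The constant $b_\eta$ comes from a subsequence argument, and we give no explicit value for it. Theorem~\ref{thm:exact} leaves one bit undecided inside its exceptional intervals. Error is averaged over a uniform record, and individual records can fare worse. The schemes are not designed for efficient computation. Restricted query families may need much less storage.

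Theorem~\ref{thm:main} uses the shared randomness that the model permits, and its second part fails for deterministic writers. To see this, let $M=2$, $R=1$ and $B=w-1$. Each cell is the edge set of a bipartite graph with $Q$ vertices on each side. Alternating signs along Euler trails makes the signed sum at every vertex at most one in absolute value. For the resulting query, the advantage is at most $2^BQ/Q^2=1/2$. The error is then at least $1/4$, while~\eqref{eq:316} tends to $3/16$.

\section{Conclusion}
For a uniform record, shared randomness and a long retained state, the optimal advantage depends asymptotically on only two numbers. They are the number of records per leaf and the address information per leaf. When address information is plentiful, the reader performs like an ideal lossy code. When it is scarce, majority votes over odd blocks are asymptotically optimal, and raw caching remains optimal up to error $3/16$ in the limit.

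\begin{thebibliography}{99}\small
\bibitem[Ambainis et~al.(2009)]{ambainis2009}
A.~Ambainis, D.~Leung, L.~Man\v{c}inska and M.~Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2009.
\bibitem[Ambainis et~al.(2002)]{ambainis2002}
A.~Ambainis, A.~Nayak, A.~Ta-Shma and U.~Vazirani. Dense quantum coding and quantum finite automata. \emph{Journal of the ACM} 49(4), 496--511, 2002.
\bibitem[Berger(1971)]{berger1971}
T.~Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem[Chatterjee(2005)]{chatterjee2005}
S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem[Dembo and Zeitouni(1998)]{dembo1998}
A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.
\bibitem[G\'al and Miltersen(2003)]{gal2003}
A.~G\'al and P.~B. Miltersen. The cell probe complexity of succinct data structures. BRICS Report RS-03-44, 2003.
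\bibitem[Leboeuf et~al.(2022)]{leboeuf2022}
J.-S. Leboeuf, F.~LeBlanc and M.~Marchand. Generalization properties of decision trees on real-valued and categorical features. arXiv:2210.10781, 2022.
\bibitem[Makhdoumi et~al.(2013)]{makhdoumi2013}
A.~Makhdoumi, S.-L. Huang, M.~M\'edard and Y.~Polyanskiy. On locally decodable source coding. arXiv:1308.5239, 2013.
\bibitem[Nisan et~al.(1999)]{nisan1999}
N.~Nisan, S.~Rudich and M.~Saks. Products and help bits in decision trees. \emph{SIAM Journal on Computing} 28(3), 1035--1050, 1999.
\bibitem[P\u{a}tra\c{s}cu and Viola(2010)]{patrascu2010}
M.~P\u{a}tra\c{s}cu and E.~Viola. Cell-probe lower bounds for succinct partial sums. \emph{Proceedings of SODA}, 117--122, 2010.
\bibitem[Singh and Singh(2026)]{singh2026}
Pranav Singh and Prashant Singh. Pre-query retention with bounded bit and word retrieval. arXiv:2610.25098, 2026.
\bibitem[Sion(1958)]{sion1958}
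M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics} 8(1), 171--176, 1958.
\bibitem[Slepian(1962)]{slepian1962}
D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal} 41(2), 463--501, 1962.
\bibitem[Sundaresan(2024)]{sundaresan2024}
J.~Sundaresan. Optimal communication complexity of chained index. arXiv:2404.07026, 2024.
\bibitem[Y{\i}ld{\i}z(2012)]{yildiz2012}
O.~T. Y{\i}ld{\i}z. On the VC-dimension of univariate decision trees. \emph{Proceedings of ICPRAM}, volume 1, 205--210, 2012.
\bibitem[Y{\i}ld{\i}z(2015)]{yildiz2015}
O.~T. Y{\i}ld{\i}z. VC-dimension of univariate decision trees. \emph{IEEE Transactions on Neural Networks and Learning Systems} 26(2), 378--387, 2015.
\end{thebibliography}

\appendix
\section{Proof of the exact bounds}\label{app:exact}
\paragraph{Lower bounds.}
In an exact scheme, the trees in $\T$ realize every labeling of every cell. By~\eqref{eq:lambda} and~\eqref{eq:count}, a cell has at most $\log_2|\T|\le Q^R(1+\sigma\log_2(m+2))$ records. The $2^B$ cells cover $Q^M$ records, so $B\ge wm-J$. Since $J\ge j$ is equivalent to $m+2\ge\mu_j$, the first implication in~\eqref{eq:threshold} follows.

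\paragraph{The one-bit gap.}
If $J\le1$, the raw cache suffices. Otherwise put $j=J-1\ge1$. Then
\[
 \log_2(m+2)\ge(Q-1)(2^{j+1}-1)\ge Q2^j-1,
\]
because the last two expressions differ by $(Q-2)(2^j-1)$. Theorem 5 of \citet{singh2026} gives, for all $1\le R\le M$,
\[
 B_0\le w(m+1)-\bigl\lfloor\log_2\bigl(1+\lfloor\log_2(w(m+1)+1)\rfloor\bigr)\bigr\rfloor.
\]
Since $w(m+1)+1\ge m+2$, the subtracted term is at least $w+j$. Hence $B_0\le wm-J+1$.

\paragraph{A larger shattered set.}
Let $\ell_1,\ldots,\ell_r$ be nonnegative integers. We construct sets $S_h$ on $\sum_{i\le h}(2^{\ell_i+1}-1)$ words such that depth-$h$ trees realize every labeling of $S_h$, and
\begin{equation}\label{eq:rec}
 |S_0|=1,\qquad |S_h|=Q|S_{h-1}|+\ell_h.
\end{equation}
Let $S_0$ consist of the empty record. Name two elements of $\Sigma$ as $0$ and $1$.

For the inductive step, form the matrix with $\ell_h+2$ rows whose columns are all nonzero binary vectors with first entry zero. It has $2^{\ell_h+1}-1$ columns, which index the new words. Its rows are distinct and form a set $\Pi$. Every labeling of $\Pi$ is a function of one column. For $c\in\Sigma$, let $\bar c$ assign $c$ to every new word. Fix $u\in S_{h-1}$ and put
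\[
 S_h=\Bigl(\{(\bar c,v):c\in\Sigma,\ v\in S_{h-1}\}\setminus\{(\bar0,u),(\bar1,u)\}\Bigr)\cup\{(a,u):a\in\Pi\}.
\]
The union is disjoint, which gives~\eqref{eq:rec}.

Given a labeling $y$ of $S_h$, choose a column $i$ and a function $g$ with $y(a,u)=g(a_i)$ for all $a\in\Pi$. Read word $i$. On response $c$, run the depth-$(h-1)$ tree for the labeling $v\mapsto y(\bar c,v)$. When $c\in\{0,1\}$, use $g(c)$ as the missing label at $u$. This tree realizes $y$.

\paragraph{The upper threshold.}
Let $m\ge16\mu_j$ and $\ell=\lceil(2^j-1)/\sigma\rceil$, so that $\ell\ge j$ and $2^\ell\le2\mu_j$. Take $r=\min\{R,\ell+1\}$ and $\ell_h=\ell+2-h$. The quantity $\ell+2-h$ is nonpositive for $h>\ell+1$. Therefore
\[
 \frac{|S_r|}{Q^r}=1+\sum_{h=1}^rQ^{-h}\ell_h
 \ge1+\sum_{h=1}^RQ^{-h}(\ell+2-h)\ge1+\sigma\ell\ge2^j,
\]
where we used $\sum_{h\le R}hQ^{-h}\le2\sigma$. Since $2^a\ge a$, the number of words is
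\[
 p=2^{\ell+3}-2^{\ell+3-r}-r\le2^{\ell+3}-(\ell+3)\le m-j.
\]
Lemma~\ref{lem:offset}, applied to any injection $\Phi:\bits^{wr+j}\to S_r$, gives $B_0\le wm-j$.

Finally, suppose that $m$ avoids the exceptional intervals. If $J\ge1$, then $m\ge\mu_J-2$ forces $m\ge16\mu_J$, so $B_0=wm-J$. If $J=0$, the raw cache gives the same equality. This proves Theorem~\ref{thm:exact}.

We record one consequence. If $m<16\mu_j$, then~\eqref{eq:lambda} gives $\lambda\le\sigma\ln(18\mu_j)<(\kappa-1)\ln2+3\sigma$. Thus, for $j\ge1$,
\begin{equation}\label{eq:perfect}
 \lambda\ge(\kappa-1)\ln2+3\sigma\quad\Longrightarrow\quad\rho^*(wm-j)=1.
\end{equation}

\section{Proof of the average-error converse}\label{app:converse}
\subsection{Properties of the formula}
Let $I_Z(\zeta)=\sup_{\theta>0}(\theta\zeta-\Lambda_Z(\theta))$. This function is convex and vanishes for $\zeta\le\E Z$. The definitions give
\begin{equation}\label{eq:dual}
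 \zeta\le A_Z(\alpha)\iff I_Z(\zeta)\le\alpha.
\end{equation}
By convexity, $\alpha>0$ and $\zeta<A_Z(\alpha)$ imply $I_Z(\zeta)<\alpha$. The function $A_Z$ is nondecreasing, concave and upper semicontinuous on $[0,\infty)$, and hence continuous. Also $A_Z(0)=\E Z$.

Write $A_\pm$ for $A_Z$ when $Z$ is a fair sign. In that case $I_Z(1-2\epsilon)=\ln2-H(\epsilon)$ for $0\le\epsilon\le1/2$. Thus $A_\pm$ increases strictly from $0$ to $1$ on $[0,\ln2]$ and equals $1$ afterwards. The bound $\ln\cosh\theta\le\theta^2/2$ gives $A_\pm(\alpha)\le\sqrt{2\alpha}$.

The largest value of $Z_\kappa$ is $2\kappa$, and it has probability $2^{2-2\kappa}$. By~\eqref{eq:dual}, $\rho(\kappa,\lambda)\le1$, with equality exactly when $\lambda\ge(\kappa-1)\ln2$. Put $u_a=\binom{2a}a4^{-a}$. The standard identities $\E|U_{2a-1}|=2au_a$ and $\E|U_{2a+1}|=(2a+1)u_a$ give~\eqref{eq:zero}.

\begin{lemma}\label{lem:concave}
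For each $\theta>0$ there is a concave function $\Psi_\theta$ on $[0,\infty)$ such that:
\begin{enumerate}
\item $\ln\E e^{\theta|U_k|}\le\Psi_\theta(k)$ for every integer $k\ge0$;
\item $2\Psi_\theta(\kappa)=\Lambda_{Z_\kappa}(\theta)$ for every even $\kappa\ge2$;
\item $0\le\Psi_\theta(k)-k\ln\cosh\theta\le\ln2$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on $U_k$ gives
\[
 \E e^{\theta|U_{k+1}|}=\cosh\theta\;\E e^{\theta|U_k|}+\sinh\theta\;\Pr\{U_k=0\}.
\]
It follows that
\[
 \E e^{\theta|U_k|}=(\cosh\theta)^kF_{\lceil k/2\rceil},\qquad
 F_a=1+\tanh\theta\sum_{i=0}^{a-1}u_i(\cosh\theta)^{-2i}.
\]
The increments of $F_a$ are positive and decreasing. Hence $\ln F_a$ is an increasing concave sequence. Since $\sum_iu_it^i=(1-t)^{-1/2}$, we have $1\le F_a\le2$.

Let $\varphi$ be the piecewise linear interpolation of $a\mapsto\ln F_a$. Define
$\Psi_\theta(k)=k\ln\cosh\theta+\varphi((k+1)/2)$.
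This function is concave and satisfies part 3. Part 1 follows from $\lceil k/2\rceil\le(k+1)/2$, and it holds with equality for odd $k$. Part 2 follows because $\Psi_\theta$ is affine on $[\kappa-1,\kappa+1]$.
\end{proof}

For even $\kappa\ge2$, the lemma yields
\begin{equation}\label{eq:psi}
 \rho(\kappa,\lambda)=\inf_{\theta>0}\frac{\lambda+\Psi_\theta(\kappa)}{\theta\kappa}
\end{equation}
and
\begin{equation}\label{eq:sandwich}
 A_\pm\Bigl(\frac\lambda\kappa\Bigr)\le\rho(\kappa,\lambda)\le A_\pm\Bigl(\frac{\lambda+\ln2}\kappa\Bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}, part 1}
The case $\kappa=1$ is trivial, so let $\kappa\ge2$. Give the query independent fair values $f(x)$. It suffices to bound the advantage averaged over $f$, for each fixed value of the random tapes. The cells are then fixed and independent of $f$.

For a cell $S$, let $V(S)=\max_{T\in\T}\sum_{x\in S}f(x)T(x)$. A skeleton splits $S$ into leaves of sizes $k_1,\ldots,k_{Q^R}$. With the best outputs, its value is a sum of independent variables distributed as $|U_{k_i}|$. We apply Jensen's inequality, bound the maximum over skeletons by a sum, and use Lemma~\ref{lem:concave}. This gives
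\[
 \theta\,\E V(S)\le\ln\E e^{\theta V(S)}\le Q^R\bigl(\lambda+\Psi_\theta(|S|/Q^R)\bigr).
\]
Sum over all $2^B$ states, including those with empty cells. The average of $|S|/Q^R$ is $\kappa$. Concavity of $\Psi_\theta$ gives
\[
 Q^{-M}\sum_S\E V(S)\le\frac{\lambda+\Psi_\theta(\kappa)}{\theta\kappa}.
\]
The left side bounds the average advantage, so~\eqref{eq:psi} proves the claim.

Combined with~\eqref{eq:dual} and~\eqref{eq:sandwich}, the claim shows that error $\epsilon<1/2$ requires $\kappa(\ln2-H(\epsilon))\le\lambda+\ln2$. This implies~\eqref{eq:old}, since $\lambda\le\sigma\ln M$.

\section{Proof of attainability}\label{app:achieve}
\subsection{Reduction to four cases}
Suppose that part 2 of Theorem~\ref{thm:main} fails for some $\eta$. Then~\eqref{eq:main} fails along a sequence of parameters with $B\to\infty$. All limits below refer to this sequence. Every member has $\rho^*(B)<1$. Hence $\kappa\ge2$, and~\eqref{eq:perfect} gives
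\begin{equation}\label{eq:imperfect}
 \lambda<(\kappa-1)\ln2+3\sigma.
\end{equation}
After passing to a subsequence, one of four cases holds. Each has a positive target $\bar\rho$. Here $G$ is a standard Gaussian variable.
\begin{center}
\begin{tabular}{cll}\toprule
Case & Limits & Target $\bar\rho$\\\midrule
1 & $\lambda\to\lambda_0<\infty$, $\kappa$ constant & $\rho(\kappa,\lambda_0)$\\
2 & $\lambda\to\infty$, $\lambda/\kappa\to\alpha>0$ & $A_\pm(\alpha)$\\
3 & $\lambda\to\lambda_0<\infty$, $\kappa\to\infty$ & $A_{|G|}(\lambda_0)/\sqrt\kappa$\\
4 & $\lambda\to\infty$, $\lambda/\kappa\to0$ & $\sqrt{2\lambda/\kappa}$\\\bottomrule
\end{tabular}
\end{center}
In Cases 1 and 3 we have $Q\to\infty$. Otherwise~\eqref{eq:lambda} would bound $m$, and hence $B$, on a subsequence. In these cases~\eqref{eq:lambda} also gives $\ln(m+1)/Q\to\lambda_0$. By~\eqref{eq:imperfect}, Case 1 has $\lambda_0\le(\kappa-1)\ln2$, and Case 2 has $\kappa\to\infty$ and $\alpha\le\ln2$.

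We obtain a contradiction by proving
\begin{equation}\label{eq:goal}
 \limsup\frac{\rho(\kappa,\lambda)}{\bar\rho}\le1,\qquad
 \limsup\frac{\rho(2\kappa,\lambda)}{\bar\rho}<1,\qquad
 \liminf\frac{\rho^*(B)}{\bar\rho}\ge1.
\end{equation}
We check the first two relations now. In Cases 2 and 4 they follow from~\eqref{eq:sandwich} and the properties of $A_\pm$.

In Case 3, fix $\tau>0$ and take $\theta=\tau/\sqrt\kappa$ in~\eqref{eq:psi}. The central limit theorem gives $\Psi_\theta(\kappa)\to\Lambda_{|G|}(\tau)$, since the bound $\E e^{2\theta|U_k|}\le2e^{2\theta^2k}$ supplies uniform integrability. Thus $\limsup\sqrt\kappa\,\rho(\kappa,\lambda)\le A_{|G|}(\lambda_0)$. The same argument applies with $2\kappa$ in place of $\kappa$.

In Case 1, continuity gives the first relation and reduces the second to $\rho(2\kappa,\lambda_0)<\bar\rho$. If $\lambda_0=0$, this follows from~\eqref{eq:zero}. If $\bar\rho=1$, it follows from $\lambda_0<(2\kappa-1)\ln2$. Otherwise the infimum in~\eqref{eq:psi} at $\lambda_0$ is attained, because the ratio tends to $\infty$ as $\theta\to0$ and to $1$ as $\theta\to\infty$. Concavity and $\Psi_\theta(0)\ge0$ give $\Psi_\theta(2\kappa)\le2\Psi_\theta(\kappa)$. At the minimizing $\theta$, doubling $\kappa$ therefore lowers the ratio by at least $\lambda_0/(2\theta\kappa)>0$.

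It remains to prove the third relation in~\eqref{eq:goal}.

\subsection{Case 1: odd blocks}
Put $k=2\kappa$. For $y\in\{\pm1\}^k$, let $U(y)$ be the sum of its entries, and let
\[
 Z(y)=|y_1+\cdots+y_{\kappa-1}|+|y_\kappa+\cdots+y_k|.
\]
Let $\pi_b$ be the law of independent signs with mean $b$. Under $\pi_0$, the variable $Z$ has the law of $Z_\kappa$. For all $b\in[-1,1]$ and $\theta>0$,
\begin{equation}\label{eq:bias}
 \E_{\pi_b}Z\ge\E Z_\kappa,\qquad \E_{\pi_b}e^{\theta Z}\ge\E e^{\theta Z_\kappa}.
\end{equation}
This is clear for $|b|=1$. For $b=\tanh\tau$, the law of an absolute block sum under $\pi_b$ has density proportional to $v\mapsto\cosh(\tau v)$ relative to its law under $\pi_0$. This density is nondecreasing on $v\ge0$. By Chebyshev's association inequality, it cannot lower the mean of a nondecreasing function. The two blocks are independent, so~\eqref{eq:bias} follows.

Suppose first that $\lambda_0=0$, and use the encoder of Section~\ref{sec:odd}. Fix the query and the first $R$ words. The conditional advantage is $\E Z/k$, where the $k$ signs are sampled without replacement from $2^{wm}$ query values. Their law is within total variation distance $k^22^{-wm}\to0$ of some $\pi_b$. By~\eqref{eq:bias}, $\rho^*(B)\ge\rho(\kappa,0)-o(1)$.

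For $\lambda_0>0$ we need a large-deviation bound that holds for every labeling. An \emph{odd partition} of $kn$ points has $n$ blocks of size $\kappa-1$ and $n$ blocks of size $\kappa+1$. Its \emph{score} under a labeling by signs is the sum of the absolute block sums.

\begin{lemma}\label{lem:partition}
Fix an even $\kappa\ge2$, $\alpha>0$ and $\zeta<A_{Z_\kappa}(\alpha)$. There is $\alpha'<\alpha$ such that, for all large $n$ and every labeling of $kn$ points, a uniform odd partition has score at least $\zeta n$ with probability at least $e^{-\alpha'n}$.
\end{lemma}

\begin{proof}
Otherwise there are labelings, for an unbounded sequence of $n$, whose success probabilities are at most $e^{-(\alpha-o(1))n}$. We may assume that their mean values converge to some $b$. If $|b|=1$, every partition has score $(k-o(1))n$. This is a contradiction, since $\zeta<k$. So assume $|b|<1$.

Let $\mathcal P$ be the compact convex set of laws $\nu$ on $\{\pm1\}^k$ with $\E_\nu U=kb$. We first find $\nu\in\mathcal P$ with
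\begin{equation}\label{eq:nu}
 \E_\nu Z>\zeta,\qquad \KL(\nu\|\pi_b)<\alpha,
\end{equation}
where $\KL$ is relative entropy. Fix $\theta>0$, and consider the law proportional to $e^{\theta Z+\tau U}$. Its mean of $U$ is continuous in $\tau$ and tends to $\pm k$ as $\tau\to\pm\infty$. Choose $\tau$ so that this law, denoted $\nu_\theta$, lies in $\mathcal P$. Put $b'=\tanh\tau$. Then $\nu_\theta$ is proportional to $\pi_{b'}e^{\theta Z}$, and~\eqref{eq:bias} gives
\[
 \theta\,\E_{\nu_\theta}Z-\KL(\nu_\theta\|\pi_{b'})=\ln\E_{\pi_{b'}}e^{\theta Z}\ge\Lambda_{Z_\kappa}(\theta).
\]
Since $\ln(\pi_b/\pi_{b'})$ is affine in $U$,
\[
 \KL(\nu_\theta\|\pi_{b'})=\KL(\nu_\theta\|\pi_b)+\KL(\pi_b\|\pi_{b'})\ge\KL(\nu_\theta\|\pi_b).
\]
Taking $\theta=1/t$, we conclude that for every $t>0$,
\[
 \max_{\nu\in\mathcal P}\bigl[\E_\nu Z+t(\alpha-\KL(\nu\|\pi_b))\bigr]\ge A_{Z_\kappa}(\alpha).
\]
The bracket is continuous and concave in $\nu$, and affine in $t$. By the minimax theorem \citep{sion1958}, a single $\nu\in\mathcal P$ makes it at least $A_{Z_\kappa}(\alpha)$ for all $t>0$. Letting $t\to\infty$ and $t\to0$ shows that $\KL(\nu\|\pi_b)\le\alpha$ and $\E_\nu Z\ge A_{Z_\kappa}(\alpha)$. Mixing $\nu$ with a small amount of $\pi_b$ gives~\eqref{eq:nu}.

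A uniform odd partition can be generated by arranging the labels uniformly in $n$ rows of length $k$. Its score is the sum of $Z$ over the rows. The number of sign arrays with the required number of plus signs is $\exp(n(H(\pi_b)+o(1)))$.

Choose empirical row distributions $\nu_n\to\nu$. There are $\exp(n(H(\nu)-o(1)))$ arrays with row distribution $\nu_n$. They all have score $(\E_\nu Z+o(1))n$. They also share one number of plus signs, which differs from the required number by $o(n)$. Correct each array by reversing that many signs. This changes the score by $o(n)$, and each corrected array has at most $e^{o(n)}$ preimages. The success probability is therefore at least
\[
 \exp\bigl(-n(H(\pi_b)-H(\nu)+o(1))\bigr)=\exp\bigl(-n(\KL(\nu\|\pi_b)+o(1))\bigr).
\]
By~\eqref{eq:nu}, this contradicts the choice of labelings.
\end{proof}

Apply the lemma with $n=Q/2$, $\alpha=2\lambda_0$ and any $\zeta<A_{Z_\kappa}(2\lambda_0)$. Draw $m-1=e^{(\alpha+o(1))n}$ independent odd partitions of the $kn$ points of $\bits^{w+j}$. The probability that some labeling scores below $\zeta n$ in all of them is at most
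\[
 2^{kn}\exp\bigl(-(m-1)e^{-\alpha'n}\bigr)\to0.
\]
Fix a family that works for every labeling. Each partition has $Q$ blocks, which we name by the elements of $\Sigma$. Let word $i$ of $\Phi(z)$ name the block of partition $i$ that contains $z$.

For any labeling, reading the best word and outputting the block majority gives advantage at least $\zeta/k$. Eventually $\lceil j/w\rceil=1$, so Lemma~\ref{lem:offset} applies with $r=1$ and $p=m-1$. Letting $\zeta\uparrow A_{Z_\kappa}(2\lambda_0)$ completes Case 1.

\subsection{Case 2: a covering code at each node}\label{app:pools}
We first define a family of trees that is used in both Cases 2 and 4. Fix an integer $r_0\ge1$ and put $r=\min\{R,r_0\}$. Let $\mathcal V$ be the set of strings over $\Sigma$ of length less than $r$. Put $D=|\mathcal V|$ and $K=\lfloor m/(2D)\rfloor$. Give each $v\in\mathcal V$ its own pool of $K$ words, with the pools disjoint.

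For $c\in\Sigma$, let $\chi(c)$ be $1$ or $-1$ according to whether the last bit of $c$ is $0$ or $1$. Each map $t:\mathcal V\to\{1,\ldots,K\}$ defines a tree $T_t$. After the response sequence $v$, it reads word $t(v)$ of pool $v$. After $r$ reads, it outputs $\chi$ of the last response.

Since $\lambda\to\infty$, Equation~\eqref{eq:lambda} gives $m\to\infty$, $Q=o(\ln m)$ and $\lambda\sim\sigma\ln m$. As $D\le Q^{r_0}$, we have $\ln K\sim\ln m$. Also $D/Q^r=\sum_{h=1}^rQ^{-h}\ge(1-2^{-r_0})\sigma$. Therefore
\begin{equation}\label{eq:pools}
 \frac{D\ln K}{Q^r}\ge(1-2^{-r_0}-o(1))\lambda.
\end{equation}

Now assume Case 2. Fix $\epsilon\in(0,1/2)$ with $\ln2-H(\epsilon)<\alpha$. Choose $r_0$ so that $\ln2-H(\epsilon)<(1-2^{-r_0})\alpha$. Split $\bits^{wr+j}$ into groups $E_v$, for $v\in\mathcal V$, whose sizes differ by at most one. Each group size $g$ satisfies $g\ge\kappa\to\infty$ and $g\sim\kappa Q^r/D$. By~\eqref{eq:pools}, $(\ln K)/g\ge(1-2^{-r_0}-o(1))\alpha$.

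A random vector of $g$ signs lies within Hamming distance $\epsilon g$ of a given vector with probability at least $e^{-g(\ln2-H(\epsilon)+o(1))}$. Multiplied by $K$, this probability grows exponentially in $g$. A union bound over the $2^g$ labelings therefore gives codewords $y_{v,1},\ldots,y_{v,K}:E_v\to\{\pm1\}$ such that every labeling of $E_v$ is within distance $\epsilon g$ of one of them.

For $z\in E_v$, define $\Phi(z)$ by four rules.
\begin{itemize}
\item Word $i$ of pool $v$ has a value $c$ with $\chi(c)=y_{v,i}(z)$.
\item If $uc$ is a prefix of $v$, where $c\in\Sigma$, every word of pool $u$ equals $c$.
\item If $vc$ is a prefix of $u$, where $c\in\Sigma$, every word of pool $u$ equals $c$.
\item All other words are zero.
\end{itemize}
On $\Phi(z)$, every tree $T_t$ reaches $v$. All later responses repeat the response at $v$. Hence $T_t(\Phi(z))=y_{v,t(v)}(z)$.

The addresses $t(v)$ can be chosen separately for each group. Every labeling is therefore approximated with error at most $\epsilon$. We have $DK\le m/2$ and $j=O(\log\lambda)=O(\log\log m)$, so Lemma~\ref{lem:offset} applies. It gives $\rho^*(B)\ge1-2\epsilon$ eventually. Letting $1-2\epsilon\uparrow A_\pm(\alpha)$ completes Case 2.

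\subsection{A random hash}
For a real vector $v$ indexed by records, put $\|v\|=\max_{T\in\T}\sum_xv_xT(x)$. This is a seminorm, because $\T$ is closed under negation. Let $g$ have independent standard Gaussian entries, and define
\[
 \gamma=Q^{-(M+R)/2}\,\E\|g\|.
\]

\begin{lemma}\label{lem:hash}
With $a=(\lambda+\ln2)/\kappa$, we have
$\rho^*(B)\ge\gamma\sqrt{(1-2^{-B})/\kappa}-\tfrac32a^{2/3}$.
\end{lemma}

\begin{proof}
Shared randomness assigns an independent uniform state to each record. The reader uses the best tree for its cell. Put $q=2^{-B}$ and $s=qQ^M=\kappa Q^R$. For any query $f$, the advantage is $\E\|v\|/s$, where $v_x=f(x)\xi_x$ and the $\xi_x$ are independent Bernoulli variables of mean $q$. Let $v'=qf+\sqrt{q(1-q)}\,g$. Its coordinates have the same means and variances as those of $v$.

For $\beta>0$, define
\[
 \phi(v)=\beta^{-1}\ln\sum_{T\in\T}\exp\Bigl(\beta\sum_xv_xT(x)\Bigr).
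\]
By~\eqref{eq:count}, $\|v\|\le\phi(v)\le\|v\|+as/\beta$. The third derivative of $\phi$ in one coordinate is $\beta^2$ times the third central moment of a random sign. Its absolute value is thus at most $\beta^2$. The third absolute central moments of $v_x$ and $v'_x$ are at most $q$ and $2q$.

Replace the coordinates of $v$ by those of $v'$ one at a time, and expand $\phi$ to second order about their common mean. Each replacement changes $\E\phi$ by at most $\beta^2q/2$. Summing over the $Q^M$ coordinates gives
\[
 \E\|v\|\ge\E\|v'\|-\beta^2s/2-as/\beta.
\]
The symmetry of $g$ and the triangle inequality give $\E\|v'\|\ge\sqrt{q(1-q)}\,\E\|g\|$. Take $\beta=a^{1/3}$ and divide by $s$.
\end{proof}

In Cases 3 and 4 we have $2^{-B}\to0$ and $a^{2/3}=o(\bar\rho)$. It remains to show that $\gamma\ge(1-o(1))\sqrt\kappa\,\bar\rho$.

\subsection{Case 3: Gaussian leaves}
Consider trees that first read $R-1$ fixed words. Their responses split the records into $Q^{R-1}$ copies of $\Sigma^{m+1}$. On one copy, put $Y_{ic}=Q^{-m/2}\sum_{x:x_i=c}g_x$ for $1\le i\le m+1$ and $c\in\Sigma$. Optimizing the last address and the outputs on each copy gives
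\[
 \gamma\ge\E\max_i\frac1Q\sum_c|Y_{ic}|.
\]
Each $Y_{ic}$ has variance one. Two distinct variables have covariance $0$ if they share $i$, and $1/Q$ otherwise. Take independent standard Gaussians $G_{ic}$ for $0\le i\le m+1$, and put $\bar G_i=Q^{-1}\sum_cG_{ic}$. Comparing covariances shows that $(Y_{ic})$ has the law of $(G_{ic}-\bar G_i+\bar G_0)$.

Let $V_i=Q^{-1}\sum_c|G_{ic}|$, and let $i^*$ maximize $V_i$ over $i\ge1$. Then
\[
 \gamma\ge\E V_{i^*}-\E|\bar G_{i^*}|-\E|\bar G_0|.
\]
The last term is at most $Q^{-1/2}$. The index $i^*$ depends only on absolute values, which are independent of the signs. Using this fact and $\E e^{G^2/4}=\sqrt2$, we obtain
\[
 \E\bar G_{i^*}^2=Q^{-2}\,\E\sum_cG_{i^*c}^2\le Q^{-2}\,\E\max_{i\ge1}\sum_cG_{ic}^2
 \le\frac{4\ln(m+1)+2Q\ln2}{Q^2}\to0.
\]

If $\lambda_0=0$, then $\E V_{i^*}\ge\E|G|=A_{|G|}(0)$. If $\lambda_0>0$, fix $0<\zeta<A_{|G|}(\lambda_0)$. Cram\'er's theorem \citep[Section 2.2]{dembo1998} states that $\Pr\{V_1\ge\zeta\}=\exp(-Q(I_{|G|}(\zeta)+o(1)))$. Here $I_{|G|}(\zeta)<\lambda_0$, and there are $e^{(\lambda_0+o(1))Q}$ independent trials. Hence $V_{i^*}\ge\zeta$ with probability tending to one. Since $V_{i^*}\ge0$, we conclude that $\liminf\gamma\ge A_{|G|}(\lambda_0)$. This completes Case 3.

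\subsection{Case 4: Gaussian comparison}
Fix $r_0$, and use the trees $T_t$ of Appendix~\ref{app:pools} after reading $R-r$ fixed words outside the pools. These first reads split the records into $Q^{R-r}$ copies of $\Sigma^{m+r}$. On one copy, put $X_t=Q^{-(m+r)/2}\sum_xg_xT_t(x)$. Choosing $t$ separately on each copy gives
\[
 \gamma\ge Q^{-r/2}\,\E\max_tX_t.
\]
We compare $X_t$ with $Y_t=D^{-1/2}\sum_{v\in\mathcal V}G_{v,t(v)}$, where the $G_{v,i}$ are independent standard Gaussians. Both processes are centered Gaussian with unit variances.

The covariance $\E X_tX_{t'}$ is the mean of $T_t(x)T_{t'}(x)$ over uniform $x$. The pools used in the last read are independent of all earlier responses. This mean is therefore the probability that both trees finish by reading the same word.

Let $u$ be a uniform string of length $r-1$, and let $u^{(i)}$ be its prefix of length $i$. Let $\Delta(u)$ count the proper prefixes of $u$ on which $t$ and $t'$ differ. Both trees reach a given $u$ with probability $Q^{-(r-1)-\Delta(u)}$. Hence
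\begin{align*}
 \E X_tX_{t'}&=\E_u\bigl[\mathbf 1\{t(u)=t'(u)\}\,Q^{-\Delta(u)}\bigr],\\
 \E Y_tY_{t'}&=\E_u\Bigl[\sum_{i=0}^{r-1}\frac{Q^i}D\,\mathbf 1\{t(u^{(i)})=t'(u^{(i)})\}\Bigr].
\end{align*}
The first bracket never exceeds the second. If $t(u)\ne t'(u)$, the first is zero. If $t$ and $t'$ agree on all prefixes of $u$, both equal one. In the remaining situation, the first is at most $1/Q$, and the second is at least $Q^{r-1}/D\ge1-1/Q\ge1/Q$.

For centered Gaussian vectors with equal variances, entrywise smaller covariances give an expected maximum that is at least as large \citep{slepian1962}. Thus
\[
 \E\max_tX_t\ge\E\max_tY_t=\sqrt D\;\E\max_{i\le K}G_{v,i}=(1-o(1))\sqrt{2D\ln K}.
\]
By~\eqref{eq:pools}, $\liminf\gamma/\sqrt{2\lambda}\ge\sqrt{1-2^{-r_0}}$. Since $r_0$ is arbitrary, Case 4 follows. This establishes~\eqref{eq:goal} and proves part 2 of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:main}, part 3}
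Part 1 gives $B_\epsilon\ge L_\epsilon$. Suppose that $L_\epsilon\ge b_\eta$. The first term of~\eqref{eq:main} at $B=L_\epsilon$ gives advantage at least $(1-\eta)(1-2\epsilon)$, which corresponds to the stated error. If $L_\epsilon<wm$, the second term at $B=L_\epsilon+1$ gives advantage at least $1-2\epsilon$. If $L_\epsilon=wm$, the raw cache suffices.

\section{Proofs for bit and word retrieval}\label{app:cor}
\paragraph{Corollary~\ref{cor:cache}.}
The variable $Z_2$ equals $2$ with probability $3/4$ and $4$ with probability $1/4$. Hence $I_{Z_2}(4(1-2\epsilon))=d(\epsilon)$ for $0\le\epsilon\le3/16$. In this range,~\eqref{eq:dual} shows that $\rho(2,\lambda)\ge1-2\epsilon$ exactly when $d(\epsilon)\le2\lambda$.

Part 1 now follows from the converse and the monotonicity of $\rho^*$. Its last assertion uses Pinsker's inequality, $d(\epsilon)\ge32(3/16-\epsilon)^2$. For part 2, choose $\epsilon'\in(0,\epsilon)$ with $d(\epsilon')\le d(\epsilon)+\delta$. Then $\rho(2,\lambda)\ge1-2\epsilon'$. Apply~\eqref{eq:main} at $B=wm-1$, with $\eta$ chosen so that $(1-\eta)(1-2\epsilon')\ge1-2\epsilon$. Part 3 follows from~\eqref{eq:316}.

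\paragraph{Corollary~\ref{cor:limits}.}
Since $\lambda\ge(\ln2)/Q$, the limit $\lambda\to0$ forces $w\to\infty$. For fixed $j$, Theorem~\ref{thm:main} and continuity then give $\rho^*(wm-j)\to1-2\epsilon_j$. Applying this to $j$ and $j+1$ proves part 1.

For part 2, put $\kappa^*=\lambda/(\ln2-H(\epsilon))$ and fix $\delta\in(0,1)$. If $\kappa\ge(1+\delta)\kappa^*$ and $\lambda$ is large, then $(\lambda+\ln2)/\kappa<\ln2-H(\epsilon)$. The converse and~\eqref{eq:sandwich} exclude error $\epsilon$.

Now take $j=\lfloor\log_2((1-\delta)\kappa^*)\rfloor$. Then $j=O(\log\log m)$, so $wm-j\to\infty$. If $\epsilon>0$, Equation~\eqref{eq:sandwich} bounds $\rho(\kappa,\lambda)$ below by $A_\pm((\ln2-H(\epsilon))/(1-\delta))$. This constant exceeds $1-2\epsilon$, so~\eqref{eq:main} gives $B_\epsilon\le wm-j$ for large $\lambda$. If $\epsilon=0$, then $\lambda\ge\kappa\ln2+\delta\lambda$, and~\eqref{eq:perfect} gives the same conclusion. Letting $\delta\to0$ proves the first formula. For $w=1$, Equation~\eqref{eq:lambda} gives $\lambda\sim(1-2^{-R})\ln(M-R)$ uniformly in $R$, which yields the second.

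\end{document}
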